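# Cruel Taskmasters Are Nearly Optimal for Every Set of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many on-line problems are metrical task systems in which only certain tasks can occur. The usual lower bound on their deterministic competitive ratio comes from a cruel taskmaster, who presents a task that is costly in the current state of the algorithm, together with an average over off-line schedules. It is shown that this method, given a small memory, is complete up to a polylogarithmic factor.

Specifically, for every metric on $n$ states and every set of tasks that leaves no state free of cost, some cruel taskmaster with at most $n^2$ internal states forces the optimal deterministic ratio to within a factor $O(\log^4 n)$. With $(1+\epsilon)n$ internal states, $0<\epsilon\le1$, the factor is $O(\epsilon^{-1}\log^5 n)$. A taskmaster that knows only the current state loses $O(\log^2 n)$ on ultrametrics, but can lose $\Omega(n)$ on a path. It follows that every set of tasks has a subset of at most $2n$ tasks with the same ratio up to a polylogarithmic factor. Finally, an algorithm is given that is not told the set of tasks. On paths and cycles with unit edges, it is within a polylogarithmic factor of optimal for every set of tasks simultaneously.

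**Key Words and Phrases:** Competitive analysis, duality, metrical task systems, on-line algorithms

## 1. *Introduction*

How hard it is to make decisions on-line depends on what may be asked of the decision maker. Borodin, Linial and Saks [5] proved that every metrical task system with $n$ states has competitive ratio $2n-1$ when all tasks are allowed. Concrete problems allow few tasks and often have much smaller ratios. They therefore proposed, as the next step for the theory, to determine the effect of restricting the tasks. We do this for all finite metrics and all restrictions, up to a factor polylogarithmic in $n$.

Let $(S,d)$ be a metric space with $n\ge2$ states, diameter $D$ and initial state $s_0$. A *task* is a function $T:S\to[0,\infty]$ that is finite somewhere. A schedule $\sigma$ for $\mathbf T=T^1\cdots T^m$ has $\sigma(0)=s_0$ and cost
$$c(\mathbf T;\sigma)=\sum_{t=1}^m \big[d(\sigma(t-1),\sigma(t))+T^t(\sigma(t))\big].$$
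The least cost of a schedule is $c_0(\mathbf T)$. An on-line algorithm $A$ chooses $\sigma(t)$ from $T^1,\dots,T^t$, and its cost is $c_A(\mathbf T)$.

Let $\mathcal T$ be a set of tasks, finite or infinite. Its *competitive ratio* $w(\mathcal T)$ is the infimum of the $w\ge1$ for which some deterministic on-line $A$ keeps $c_A(\mathbf T)-wc_0(\mathbf T)$ bounded above over all sequences from $\mathcal T$. The ratio $\bar w(\mathcal T)$ is defined in the same way from the expected cost $\bar c_R(\mathbf T)$ of randomized algorithms $R$. We call $\mathcal T$ *nontrivial* if each state has positive cost under some task of $\mathcal T$. Otherwise $w(\mathcal T)=1$.

The one substantial result that we use without proof is due to Bubeck, Cohen, Lee and Lee [6]. *Even when all tasks are allowed, $\bar w=O(\log^2 n)$ for every metric, and $\bar w=O(\log n)$ for every ultrametric.*

The cruel taskmaster of [5] has one task for each state and presents it whenever the scheduler is in that state. We allow it some memory. A *cruel taskmaster for $\mathcal T$* consists of:

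* a finite set $Q$ of internal states, with a map $\pi:Q\to S$ and an initial $q_0\in\pi^{-1}(s_0)$;
* for each $q\in Q$, a task $T_q\in\mathcal T$ with $T_q(\pi(q))>0$;
* a rule that determines $q_t\in\pi^{-1}(\sigma(t))$ from $q_{t-1}$ and $\sigma(t)$.

At step $t$ it presents $T^t=T_{q_{t-1}}$. Its *size* is $|Q|\ge n$, and size $n$ means that it knows only the current state. It *forces* $f$ if $c(\mathbf T;\sigma)-fc_0(\mathbf T)$ is bounded below over all finite plays. The scheduler's cost tends to infinity in every play, so this implies $w(\mathcal T)\ge f$.

Let $\Phi$ be the ratio of $D$ to the least positive distance. Logarithms are to base 2, and $\Lambda=\log\min(n,2\Phi)$. Our main result is the following converse.

**THEOREM 1.1.** *There is an absolute constant $C$ such that, for every $n$-state metric, every nontrivial $\mathcal T$ and every integer $k\ge1$, some cruel taskmaster for $\mathcal T$ of size at most $n^{1+1/k}$ forces*
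$$\frac{w(\mathcal T)}{Ck\Lambda^2\,\bar w(\mathcal T)}\ \ge\ \frac{w(\mathcal T)}{O(k\log^4 n)}.$$
*If $d$ is an ultrametric, one of size $n$ forces $w(\mathcal T)/(C\Lambda^2\bar w(\mathcal T))\ge w(\mathcal T)/O(\log^2n)$. In both cases only the tasks $T_q$ depend on $\mathcal T$.*

The proof identifies a static quantity $\kappa(\mathcal T)$ that equals $w(\mathcal T)$ up to polylogarithmic factors (Theorem 5.2). It is defined by inequalities on one task and one probability distribution for each internal state. Neither algorithms nor task sequences appear in its definition. Two consequences are the following.

**COROLLARY 1.2.** (a) *On any $n$-state metric, every $\mathcal T$ has a subset $\mathcal T'$ of at most $2n$ tasks with $w(\mathcal T')\ge w(\mathcal T)/O(\log^5n)$.*

(b) *There are a constant $C'$ and a polynomial-time verifier with the following property. Given a rational metric, a finite list $\mathcal T$ with rational or infinite entries, and a rational $f\ge1$, it accepts some certificate of polynomial length if $w(\mathcal T)\ge C'f\log^4n$, and it accepts none if $w(\mathcal T)<f$.*

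For $0<\epsilon\le1$, the choice $k=\lceil 2\epsilon^{-1}\ln n\rceil$ in Theorem 1.1 gives size at most $(1+\epsilon)n$ and loss $O(\epsilon^{-1}\log^5n)$. The next theorem shows that the factor $\epsilon^{-1}$ is needed for $\epsilon\ge1/n$. It also shows that on the uniform metric, where $\Lambda=1$, the loss $O(\log n)$ at size $n$ is the right one.

**THEOREM 1.3.** (a) *On the path with unit edges and $n=3N+1$ states there is a nontrivial $\mathcal T$ with $w(\mathcal T)\ge(n-1)/6$ for which no cruel taskmaster of size $n+j$ forces more than $2j+4$.*

(b) *On the uniform metric with $n$ a power of 2 there is a nontrivial $\mathcal T$ with $w(\mathcal T)\ge\log n$ for which no cruel taskmaster of size $n$ forces more than 2.*

Our last result concerns a scheduler that is not told $\mathcal T$. For $Y\subseteq S$, let $\operatorname{sep}Y$ be the least distance between distinct points of $Y$, and put
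$$\tau=\max_{|Y|\ge2}\ \frac{(|Y|-1)\operatorname{sep}Y}{\operatorname{diam}Y}.$$
Thus $\tau\ge 1$ always, $\tau=1$ on a line, and $\tau\le3$ on a circle.

**THEOREM 1.4.** *For every $n$-state metric there is one deterministic on-line algorithm $A$ such that, for every $\mathcal T$ and every sequence $\mathbf T$ from $\mathcal T$,*
$$c_A(\mathbf T)\le O\big(\tau\log^6(2\Phi)\log^4n\big)\cdot w(\mathcal T)\cdot\big(c_0(\mathbf T)+D\big).$$
*In particular, the first factor is $O(\log^{10}n)$ on paths and cycles with unit edges.*

Task systems with a prescribed set of tasks were introduced by Manasse, McGeoch and Sleator [11]. Their lower bound for the $k$-server problem combines a cruel taskmaster with an averaging argument, and Section 4 generalizes that argument.

The closest earlier result is that of Burley and Irani [8]. For the uniform metric and any set of tasks, they give a polynomial-time algorithm with ratio $O(\log n)\,w(\mathcal T)$. They also show that determining the behavior of an optimal algorithm is PSPACE-hard. Bubeck and Rabani [7] and Gan, Sun and Umboh [10] study the worst ratio over all sets with a given number of tasks. That number does not control the ratio in general, since two tasks on a two-level ultrametric can already give $\Omega(n)$ [7]. We know of no earlier result that describes $w(\mathcal T)$ by an object of polynomial size for arbitrary metrics and tasks.

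Section 2 relates schedules to sequences of distributions. Section 3 constructs a tree over the states and shows how to follow a moving point in it. The taskmaster uses this in Section 4 to follow the scheduler. The scheduler uses it in Section 5 to follow a randomized algorithm, which completes the proofs of Theorem 1.1 and Corollary 1.2. Theorems 1.3 and 1.4 are proved in Sections 6 and 7, and Section 8 discusses the scope of the results.

## 2. *Envelopes and Distributions*

The *envelope* of a task $T$ is
$$\hat T(s)=\min_{y\in S}\big[d(s,y)+T(y)\big].$$
This is the least that a scheduler in state $s$ can pay on receiving $T$. It is finite and at most $T(s)$, and it is positive exactly when $T(s)$ is.

To process $T$ *from base $x$* means to process it in a state $y$ that attains the minimum in $\hat T(x)$.

**LEMMA 2.1.** *Let $x_0=s_0$. The schedule that processes each $T^t$ from base $x_t$ costs at most*
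$$\sum_{t=1}^m d(x_{t-1},x_t)+2\sum_{t=1}^m\hat T^t(x_t).$$

PROOF. Let $y_t$ be the state used for $T^t$, with $y_0=s_0$. By the triangle inequality, step $t$ costs at most $d(y_{t-1},x_{t-1})+d(x_{t-1},x_t)+\hat T^t(x_t)$. The first term is 0 for $t=1$. For $t>1$ it is at most $\hat T^{t-1}(x_{t-1})$, because $d$ is symmetric. □

In particular, the bounds of [6] extend to tasks with infinite entries at the price of a factor 2: run the algorithm on the envelopes and use its states as bases.

Let $\mathcal P$ be the set of probability distributions on $S$, and write $\mu(f)=\sum_s\mu(s)f(s)$. The *transportation distance* $W(\mu,\nu)$ is the least value of $E\,d(x,y)$ over pairs of random states with $x\sim\mu$ and $y\sim\nu$. It is a metric on $\mathcal P$.

**LEMMA 2.2.** (a) *For any $\nu_1,\dots,\nu_m\in\mathcal P$,*
$$c_0(\mathbf T)\le D+\sum_{t=2}^mW(\nu_{t-1},\nu_t)+2\sum_{t=1}^m\nu_t(\hat T^t).$$

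(b) *Let $\nu_t$ be the distribution of the state $\sigma(t)$ of a randomized on-line algorithm $R$. Then $\nu_t$ is determined by $T^1,\dots,T^t$, and*
$$\sum_{t=1}^m\big[W(\nu_{t-1},\nu_t)+\nu_t(\hat T^t)\big]\le\bar c_R(\mathbf T).$$

PROOF. For (a), take a Markov chain $x_1,\dots,x_m$ with $x_t\sim\nu_t$ whose consecutive pairs attain the transportation distances. Apply Lemma 2.1 and take expectations. For (b), the pair $(\sigma(t-1),\sigma(t))$ is admissible in the definition of $W(\nu_{t-1},\nu_t)$, and $\hat T^t\le T^t$. □

## 3. *Hierarchies and Tracking*

Write $B(x,r)$ for the closed ball of radius $r$ about $x$. A *hierarchy* is a rooted tree in which each node $v$ has a *scale* $\Delta_v=D/4^{\operatorname{depth}(v)}$ and a nonempty set $X_v\subseteq S$ of diameter at most $\Delta_v$. The root has the set $S$, the set of a child is contained in that of its parent, and the leaves are exactly the nodes whose set has one element. Sets of siblings may overlap.

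The hierarchy is *$a$-padded*, where $a\ge1$, if for every internal node $v$ and every $x\in X_v$ some child $u$ of $v$ satisfies
$$X_v\cap B(x,\Delta_v/a)\subseteq X_u.$$
All our hierarchies are padded, so every state occurs at some leaf.

Let $Q$ be the set of leaves, and let $\pi(q)$ be the element of $X_q$. For distinct leaves $p,q$, let $\rho(p,q)$ be the scale of their lowest common ancestor, and put $\rho(q,q)=0$. Then
$$d(\pi(p),\pi(q))\le\rho(p,q).$$
The depth of the tree is at most $h=\lfloor\log_4\Phi\rfloor+1\le\log(2\Phi)$.

Following Sleator and Tarjan [12], at each internal node we select one child with the largest number of leaves and call it *heavy*. The other children are *light*. Let $\ell$ be the largest number of light nodes on a path from the root to a leaf. A light node has at most half the leaves of its parent, so
$$1\le\ell\le\min(\log|Q|,\,h). \tag{3.1}$$

We build hierarchies by *carving*. At a node with set $X$ and scale $\Delta$, where $|X|\ge2$, put $Y=X$ and repeat the following until $Y$ is empty.

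1. Choose $x\in Y$ and $r\ge0$ with $r+2\Delta/a\le\Delta/8$.
2. Create a child with set $Y\cap B(x,r+2\Delta/a)$.
3. Delete $B(x,r)$ from $Y$.

Whatever the choices, the children have diameter at most $\Delta/4$ and the result is $a$-padded. Indeed, let $z\in X$ and $Z=X\cap B(z,\Delta/a)$, and consider the first iteration that deletes a point of $Z$. At its start $Z\subseteq Y$. Also $Z\subseteq B(x,r+2\Delta/a)$, so $Z$ lies in the child just created.

The following lemma is a form of the multi-embeddings of Bartal and Mendel [3]. The counting argument is Bartal's [2]; see also Filtser and Le [9]. We include the proof because we need the padding property in this form.

**LEMMA 3.1.** *For every integer $k\ge1$ there is a $24k$-padded hierarchy with at most $n^{1+1/k}$ leaves. An ultrametric has a 4-padded hierarchy with $n$ leaves.*

PROOF. Put $\operatorname{vol}(X,r)=\max_{x\in X}|X\cap B(x,r)|$. Consider a node with set $X$ and scale $\Delta$, and let $V=\operatorname{vol}(X,\Delta/8)$.

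Carve with $a=24k$, always choosing $x\in Y$ to maximize $|Y\cap B(x,\Delta/32)|$. For $0\le i\le k$ let
$$r_i=\frac{\Delta}{32}+\frac{i\Delta}{12k},\qquad Y_i=Y\cap B(x,r_i).$$
Since $r_k\le\Delta/8$, we have $|Y_k|\le V$. Hence some $i<k$ satisfies $|Y_{i+1}|\le|Y_i|\,(V/|Y_0|)^{1/k}$. Take $r=r_i$, so that $Y_{i+1}$ becomes a child and $Y_i$ is deleted.

We show by induction from the leaves that the node has at most $|X|V^{1/k}$ leaves. This is clear for a leaf. By the choice of $x$, $\operatorname{vol}(Y_{i+1},\Delta/32)\le|Y_0|$. So the child $Y_{i+1}$, whose scale is $\Delta/4$, has at most
$$|Y_{i+1}|\,|Y_0|^{1/k}\le|Y_i|\,V^{1/k}$$
leaves. The deleted sets partition $X$, which completes the induction. At the root the bound is at most $n^{1+1/k}$.

In an ultrametric, take as children the classes of the equivalence relation $d(x,y)\le\Delta/4$. □

The next lemma is used by both players. It allows an arbitrary metric space, which will be $S$ in Section 4 and $\mathcal P$ in Section 5.

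**LEMMA 3.2.** *Fix a hierarchy, a metric space $(M,\delta)$ and $b>0$. Suppose that each node $v$ has a set $U_v\subseteq M$, that the root has the set $M$, and that*

(∗) *for each internal $v$ and $x\in U_v$ there is a child $u$ of $v$ such that $U_u$ contains every $y\in U_v$ with $\delta(x,y)\le\Delta_v/b$.*

*Then to every sequence $x_0,\dots,x_m$ in $M$ one can assign leaves $q_t$ with $x_t\in U_{q_t}$, where $q_0$ depends only on $x_0$, and $q_t$ only on $q_{t-1}$ and $x_t$, so that*
$$\sum_{t=1}^m\rho(q_{t-1},q_t)\le3b\ell\sum_{t=1}^m\delta(x_{t-1},x_t)+2D.$$

PROOF. Fix one choice of child in (∗) for each $v$ and $x\in U_v$. To *descend from $v$ with $x$* is to follow these choices down to a leaf. Every node $u$ met on the way has $x\in U_u$.

Obtain $q_0$ by descending from the root with $x_0$. At time $t$, keep $q_t=q_{t-1}$ if $x_t\in U_u$ for every $u$ on the path from the root to $q_{t-1}$. Otherwise let $u$ be the highest node on this path with $x_t\notin U_u$, let $v$ be its parent, and descend from $v$ with $x_t$. We call this a *switch at $v$* that *abandons* $u$. The new child differs from $u$, so the switch contributes exactly $\Delta_v$ to the left side.

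Let $E$ be the total contribution of all switches, and $E'$ that of the switches that abandon a light node. Put $L=\sum_t\delta(x_{t-1},x_t)$.

Suppose that a switch at $v$ at time $t$ abandons $u$, and that $u$ last joined the path at time $t'$. Then $u$ was the child chosen for $x_{t'}$, and $x_t\in U_v\setminus U_u$. By (∗),
$$\Delta_v<b\,\delta(x_{t'},x_t)\le b\sum_{i=t'+1}^t\delta(x_{i-1},x_i).$$
For each $i$ in this sum, $u$ lies on the path to $q_{i-1}$, and time $t$ is its next departure from the path. That path has at most $\ell$ light nodes. Therefore $E'\le b\ell L$.

Now consider a switch at $v$ that abandons the heavy child. There are two cases.

*Case 1.* There has been an earlier switch at $v$ since $v$ last joined the path. The latest such switch installed the heavy child, and so abandoned a light one. This pairing is one-to-one, so these switches contribute at most $E'$.

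*Case 2.* This is the first switch at $v$ since $v$ last joined the path. Charge $\Delta_v$ to the descent in which $v$ joined. The initial descent is charged at most $D(1+1/4+\cdots)=4D/3$. The descent of a switch at $v'$ is charged at most $\Delta_{v'}(1/4+1/16+\cdots)=\Delta_{v'}/3$. So these switches contribute at most $4D/3+E/3$.

Altogether $E\le2E'+E/3+4D/3$, which gives $E\le3b\ell L+2D$. □

## 4. *Witnesses and a Lower Bound*

Fix an $a$-padded hierarchy. For $\beta>0$, a *$\beta$-witness* for $\mathcal T$ assigns to each leaf $q$ a task $T_q\in\mathcal T$ and a distribution $\mu_q\in\mathcal P$ such that, for all leaves $p$ and $q$,
$$\beta\,\mu_q(\hat T_q)<\hat T_q(\pi(q)), \tag{4.1}$$
$$\beta\,W(\mu_p,\mu_q)\le\rho(p,q). \tag{4.2}$$

One may think of $\mu_q$ as the position of a crowd of off-line schedulers. By (4.1), the task $T_q$ is $\beta$ times as expensive for the on-line scheduler as for the crowd. By (4.2), the crowd can respond cheaply when the on-line scheduler moves.

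For example, let every $\mu_q$ be uniform, and let $T_q$ be the elementary task of [5], which has positive cost only in $\pi(q)$. This is a $\beta$-witness for every $\beta<n$.

**THEOREM 4.1.** *If $\mathcal T$ has a $\beta$-witness, then a cruel taskmaster for $\mathcal T$ of size $|Q|$ forces $\beta/(3a\ell+2)$. In particular, $\beta\le(3a\ell+2)\,w(\mathcal T)$.*

PROOF. The internal states are the leaves, and the tasks are those of the witness. By (4.1), $T_q(\pi(q))>0$.

The update rule is that of Lemma 3.2 with $M=S$, $U_v=X_v$ and $b=a$, applied to $x_t=\sigma(t)$. Condition (∗) is the padding property, and $x_t\in U_{q_t}$ says that $\pi(q_t)=\sigma(t)$.

Consider a play of length $m$ in which the scheduler pays $G$, and put $\nu_t=\mu_{q_{t-1}}$. By (4.2) and Lemma 3.2,
$$\beta\sum_{t=2}^mW(\nu_{t-1},\nu_t)\le3a\ell\sum_{t=1}^m d(\sigma(t-1),\sigma(t))+2D\le3a\ell G+2D.$$
Step $t$ costs the scheduler at least $\hat T^t(\sigma(t-1))$, so (4.1) gives $\beta\sum_t\nu_t(\hat T^t)\le G$. By Lemma 2.2(a),
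$$\beta\,c_0(\mathbf T)\le(3a\ell+2)\,G+(\beta+2)D. \qquad\square$$

## 5. *An Algorithm When There Is No Witness*

When the tasks are convex functions on the real line, a randomized algorithm can be made deterministic by following its mean (Bansal et al. [1]). In a general task system there is no mean. We show that the absence of a witness provides a substitute: a state whose cost is at most $\beta$ times the average for every allowed task, and which seldom needs to move far.

**THEOREM 5.1.** *Let $\beta\ge1$, and suppose that $\mathcal T$ has no $\beta$-witness. For every randomized on-line algorithm $R$ there is a deterministic one $A$ such that, on all sequences from $\mathcal T$,*
$$c_A(\mathbf T)\le9\beta\ell\,\bar c_R(\mathbf T)+3D.$$
*Hence $w(\mathcal T)\le9\beta\ell\,\bar w(\mathcal T)$.*

PROOF. Define sets $F_v\subseteq\mathcal P$ from the leaves upward. For a leaf $q$, let
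$$F_q=\{\mu:\ \beta\mu(\hat T)<\hat T(\pi(q))\text{ for some }T\in\mathcal T\}.$$
For an internal node $v$, let
$$F_v=\Big\{\mu:\ \text{for every child $u$ of $v$ there is }\nu\in F_u\text{ with }W(\mu,\nu)\le\frac{\Delta_v}{3\beta}\Big\}.$$

We claim that the set at the root is empty. If not, we can choose $\mu_v\in F_v$ from the root downward so that $W(\mu_v,\mu_u)\le\Delta_v/(3\beta)$ whenever $u$ is a child of $v$. Each leaf $q$ then has a task $T_q$ satisfying (4.1). If $q$ lies below $v$, then
$$W(\mu_v,\mu_q)\le\frac{\Delta_v}{3\beta}\Big(1+\frac14+\cdots\Big)=\frac{4\Delta_v}{9\beta}.$$
Applying this twice, with $v$ the lowest common ancestor of $p$ and $q$, gives (4.2). So we would have a $\beta$-witness, and the claim follows.

Put $U_v=\mathcal P\setminus F_v$, so that the root has the set $\mathcal P$. Let $v$ be internal and $\mu\in U_v$. By the definition of $F_v$, there is a child $u$ such that every $\nu$ with $W(\mu,\nu)\le\Delta_v/(3\beta)$ lies in $U_u$. Thus Lemma 3.2 applies to $(\mathcal P,W)$ with $b=3\beta$.

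On receiving $T^t$, algorithm $A$ computes the distribution $\nu_t$ of the state of $R$. It then finds the leaf $q_t$ that Lemma 3.2 assigns to $\nu_0,\dots,\nu_t$, and processes $T^t$ from base $\pi(q_t)$. This is deterministic and on-line.

Since $\nu_t\notin F_{q_t}$ and $T^t\in\mathcal T$, we have
$$\hat T^t(\pi(q_t))\le\beta\,\nu_t(\hat T^t).$$
The bases move a total distance of at most $D+\sum_t\rho(q_{t-1},q_t)$. By Lemmas 2.1 and 3.2,
$$c_A(\mathbf T)\le3D+9\beta\ell\sum_tW(\nu_{t-1},\nu_t)+2\beta\sum_t\nu_t(\hat T^t).$$
Lemma 2.2(b) completes the proof. □

For nontrivial $\mathcal T$, let $\kappa(\mathcal T)$ be the supremum of the $\beta$ for which a $\beta$-witness exists. Witnesses exist for all smaller $\beta$. Taking $\mu_q$ to be the point mass at $\pi(q)$ shows that $\kappa(\mathcal T)\ge1$. Theorems 4.1 and 5.1 now give the promised characterization.

**THEOREM 5.2.** *For every $a$-padded hierarchy and every nontrivial $\mathcal T$,*
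$$\frac{\kappa(\mathcal T)}{3a\ell+2}\ \le\ w(\mathcal T)\ \le\ 9\ell\,\bar w(\mathcal T)\,\kappa(\mathcal T).$$

In particular $\kappa(\mathcal T)$ is finite, since $w(\mathcal T)\le2n-1$ by [5].

PROOF OF THEOREM 1.1. Use a hierarchy from Lemma 3.1. It does not depend on $\mathcal T$. It has $a=24k$, or $a=4$ in the ultrametric case, and $\ell\le2\Lambda$ by (3.1). Apply Theorem 4.1 with $\beta=\kappa(\mathcal T)/2$. By Theorem 5.2 the resulting taskmaster forces
$$\frac{\kappa(\mathcal T)}{2(3a\ell+2)}\ge\frac{w(\mathcal T)}{90\,a\ell^2\,\bar w(\mathcal T)}.$$
The bounds in terms of $n$ follow from [6]. □

PROOF OF COROLLARY 1.2. For (a), we may assume that $\mathcal T$ is nontrivial. Take $k=\lceil\log n\rceil$ in Theorem 1.1, and let $\mathcal T'$ consist of the tasks $T_q$.

For (b), the verifier builds the hierarchy of Lemma 3.1 with $k=1$, which has at most $n^2(h+1)$ nodes, and sets $\beta=(3a\ell+2)f$. The certificate names a task $T_q$ for each leaf. Once these are fixed, (4.1) and (4.2) are linear inequalities in the $\mu_q$ and in one joint distribution for each pair of leaves. The verifier decides their feasibility by linear programming, maximizing the least slack in (4.1).

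If it accepts, then $w(\mathcal T)\ge f$ by Theorem 4.1. If it accepts no certificate, then $w(\mathcal T)\le9\beta\ell\,\bar w(\mathcal T)=O(f\log^4n)$ by Theorem 5.1. □

*Remark.* Part (a) fails with fewer than $n$ tasks. The $n$ tasks that each forbid one state have ratio $n-1$ [11], and every proper subset of them has ratio 1.

## 6. *Taskmasters with Too Little Memory*

A taskmaster without memory must change its task at some fixed boundary, and the scheduler can oscillate across that boundary. The overlaps in a hierarchy prevent this. The first example shows that some such device is necessary.

PROOF OF THEOREM 1.3(a). Let $S=\{0,\dots,3N\}$ with $d(x,y)=|x-y|$, and let $P_i=\{N+2i-1,\,N+2i\}$ for $1\le i\le N$. The set $\mathcal T$ contains two kinds of task.

* For $b\in\{0,1\}$, the task $T_b$ costs 0 in state $bN$ and in the states $N+2i-1+b$, $1\le i\le N$. It costs 1 elsewhere.
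* For $1\le i\le N$, the task $V_i$ costs 1 on $P_i$ and 0 elsewhere.

Consider a taskmaster that keeps a bit $b$. If the scheduler is in $P_i$, it presents $V_i$. If the scheduler is in $\{0,\dots,N\}$, it first flips $b$ in case the state is $bN$, and then presents $T_b$.

Suppose that the scheduler pays $G$ in all. Each task costs it at least 1, and between consecutive flips it travels at least $N$. So there are at most $G$ tasks and at most $1+G/N$ flips.

The $i$th off-line schedule always occupies $N+2i-1+b$. After an initial move, it pays 1 for each flip and 1 for each occurrence of $V_i$. Averaging over $i$ gives $c_0\le3N+1+2G/N$. Hence $w(\mathcal T)\ge N/2=(n-1)/6$.

Now take any cruel taskmaster of size $n+j$. In the states $0,\dots,N$ it must present $T_0$ or $T_1$. Call such a state *fixed* if all its preimages under $\pi$ carry the same task. At most $j$ of these states are not fixed. State $0$ is fixed with $T_1$, and state $N$ is fixed with $T_0$. So two fixed states with different tasks lie within distance $j+1$.

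A scheduler that alternates between them pays at most $j+2$ per task, and the tasks alternate between $T_0$ and $T_1$. Since $T_0+T_1\ge1$ everywhere, any schedule pays at least 1 for every two tasks. The taskmaster therefore forces at most $2j+4$. □

PROOF OF THEOREM 1.3(b). We use the half-cube tasks that also appear in [7]. Let $S=\{0,1\}^g$ with all distances equal to 1. Let $T_{i,b}$ cost 1 where the $i$th coordinate is $b$, and 0 elsewhere.

In a phase, present for $i=1,\dots,g$ the task $T_{i,b}$ that is positive in the scheduler's current state. The scheduler pays at least $g$. One state has cost 0 throughout the phase, so the off-line cost is at most 1 per phase. Thus $w(\mathcal T)\ge g=\log n$.

A cruel taskmaster of size $n$ must use both $T_{i,0}$ and $T_{i,1}$ for some $i$, since otherwise all its tasks would vanish at a common state. A scheduler that alternates between two states carrying these tasks pays 1 per task. Any schedule pays at least 1 for every two tasks. □

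## 7. *A Traversal Algorithm for Unknown Sets of Tasks*

The algorithm of Section 5 must know $\mathcal T$ in order to find the sets $F_v$. We now describe one that guesses $\beta$ and traverses the hierarchy recursively, in the spirit of the traversal algorithm of [5]. If a traversal is completed, the tasks received so far contain a $\beta$-witness, and the algorithm can afford to double its guess.

We need a hierarchy that is cheap to traverse.

**LEMMA 7.1.** *Let $a=24h\lceil\log n\rceil$ and $\gamma=6ah^2\tau$. There is an $a$-padded hierarchy in which every internal node $v$ satisfies*
$$\sum_{u}\Delta_{\operatorname{parent}(u)}\le\gamma\Delta_v,$$
*where the sum is over the proper descendants $u$ of $v$.*

PROOF. Let $\operatorname{pk}(X,r)$ be the largest size of a subset of $X$ whose pairwise distances exceed $r$. For $0\le j<h$ put
$$\eta_j=\frac{D}{4^ja},\qquad\Psi_j(X)=\sum_{i=j}^{h-1}\eta_i\operatorname{pk}(X,\eta_i).$$
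By the definition of $\tau$, $r\operatorname{pk}(X,r)\le r+\tau\operatorname{diam}X$. So an internal node $v$ of depth $j$ satisfies
$$\Psi_j(X_v)\le2h\tau\Delta_v. \tag{7.1}$$

Carve such a node as follows. Choose any $x\in Y$, put $K=h\lceil\log n\rceil$, and let $Y_i=Y\cap B(x,3i\eta_j)$ for $0\le i\le K$. Note that $\eta_j=\Delta_v/a$ and $3K\eta_j=\Delta_v/8$. We have $\Psi_j(Y_K)\le n\Psi_j(Y_0)$ and $(1+1/h)^K\ge n$. Hence some $i<K$ satisfies
$$\Psi_j(Y_{i+1})\le(1+1/h)\,\Psi_j(Y_i).$$
Take $r=(3i+1)\eta_j$, so that the new child is $Y_{i+1}$.

The set $Y'$ that remains after the deletion is at distance more than $\eta_j$ from $Y_i$. Therefore $\Psi_j(Y_i)\le\Psi_j(Y)-\Psi_j(Y')$. Summing over the iterations gives
$$\sum_{u\text{ child of }v}\Psi_j(X_u)\le(1+1/h)\,\Psi_j(X_v).$$

Let $j\le i<h$. We iterate this inequality, using $\Psi_0\ge\Psi_1\ge\cdots$ and $(1+1/h)^h\le3$. It follows that the descendants $u$ of $v$ at depth $i+1$ satisfy $\sum_u\Psi_i(X_u)\le3\Psi_j(X_v)$. Each of them has $\Psi_i(X_u)\ge\eta_i=\Delta_{\operatorname{parent}(u)}/a$. Summing over the at most $h$ values of $i$ and applying (7.1) proves the lemma. □

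We also need a randomized algorithm $R$, for unrestricted tasks, with a small additive constant:
$$\bar c_R(\mathbf T)\le O(\log^2n)\,\big(c_0(\mathbf T)+D\big). \tag{7.2}$$
To obtain it, take from [6] an algorithm $R_0$ and $\omega=O(\log^2n)$ such that $\bar c_{R_0}-\omega c_0$ is bounded above. Choose a sequence $\mathbf T_0$ on which this difference is within $D$ of its supremum. On input $\mathbf T$, let $R$ imitate $R_0$ on $\mathbf T_0\mathbf T$. Its first move costs at most $D$, so
$$\bar c_R(\mathbf T)\le2D+\omega\big(c_0(\mathbf T_0\mathbf T)-c_0(\mathbf T_0)\big)\le\omega c_0(\mathbf T)+(\omega+2)D.$$

Let $\nu_t$ be the distribution of the state of $R$, and put $\theta_t=\sum_{i=1}^tW(\nu_{i-1},\nu_i)$. The task $T^t$ is *pending* from its arrival until it is processed, and during this time the *clock* reads $\theta_t$.

Algorithm $A$ uses the hierarchy of Lemma 7.1. It calls VISIT on the root with $\beta=1,2,4,\dots$ in turn, where VISIT is defined as follows.

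(a) VISIT$(q)$ for a leaf $q$. While the pending task satisfies $\hat T^t(\pi(q))\le\beta\nu_t(\hat T^t)$, process it from base $\pi(q)$ and receive the next task. When the inequality fails, record $T_q=T^t$ and $\mu_q=\nu_t$, and return with $T^t$ still pending.

(b) VISIT$(v)$ for an internal node $v$. A *round* consists of calling VISIT once on each child of $v$. Perform rounds until there is one during which the clock advances by at most $\Delta_v/\beta$, and then return.

This description does not refer to $\mathcal T$.

PROOF OF THEOREM 1.4. Let the input come from $\mathcal T$. We first bound $\beta$.

Suppose that the call on the root returns. The latest records satisfy (4.1) by construction. If distinct leaves $p$ and $q$ have lowest common ancestor $v$, then their latest records were both made during the last round at $v$. The clock advanced by at most $\Delta_v/\beta$ in that round, so the triangle inequality for $W$ gives (4.2). The records are thus a $\beta$-witness for $\mathcal T$. By Theorem 4.1, the guess $\beta$ never exceeds
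$$\beta^*=2(3a\ell+2)\,w(\mathcal T).$$

This also shows that every task is processed. While a task is pending the clock stands still, so any round begun in that time is the last of its call. If the task were never processed, all calls would return and $\beta$ would grow without bound.

We now bound the cost up to the moment when $T^m$ is processed. Charge $\Delta_{\operatorname{parent}(u)}$ to every call of VISIT on a node $u$ other than the root. These charges cover the movement of the base. To see this, let $u$ be the highest node other than the root that is newly called in passing from one leaf call to the next. Both leaves lie below the parent of $u$, so their states are within $\Delta_{\operatorname{parent}(u)}$ of each other. The first call on a child of the root covers the move from $s_0$. Skipping the leaves at which no task is processed only shortens the route.

Call a round *extra* if it is not the first round of its call. Assign each charge to the innermost extra round that contains the charged call or, if there is none, to the current call on the root. An extra round at $v$ receives at most one charge for each proper descendant of $v$, and hence at most $\gamma\Delta_v$ by Lemma 7.1. In the same way, a call on the root receives at most $\gamma D$. There are at most $\beta^*$ calls on the root.

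Each extra round at $v$ follows a round at $v$ in which the clock advanced by more than $\Delta_v/\beta^*$. Rounds at nodes of equal depth do not overlap, and internal nodes have at most $h$ different depths. So the scales of all extra rounds sum to at most $\beta^*h\theta_m$. By Lemmas 2.1 and 2.2(b),
$$c_A(\mathbf T)\le\gamma\beta^*(h\theta_m+D)+2\beta^*\sum_t\nu_t(\hat T^t)\le\gamma h\beta^*\big(\bar c_R(\mathbf T)+D\big).$$
Here $\gamma h=O(\tau h^4\log n)$, and $\beta^*=O(h^2\log n)\,w(\mathcal T)$ because $\ell\le h$. The theorem follows from (7.2) and $h\le\log(2\Phi)$. □

*Remark.* In a guarantee with this additive term, the factor $\tau$ cannot be removed. Let $Y$ attain the maximum defining $\tau$, and consider any algorithm on the metric $(Y,d)$. Forbid its current state $|Y|-1$ times. It pays at least $\tau\operatorname{diam}Y$. Some state is never forbidden, so the tasks used have ratio 1 and off-line cost at most $\operatorname{diam}Y$.

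## 8. *Conclusion*

For every finite metric and every set of tasks, either there is a $\beta$-witness, or every randomized algorithm can be made deterministic at a loss of $O(\beta\log n)$. Since randomized ratios are polylogarithmic, any deterministic ratio well above $\log^4 n$ is accounted for by a small cruel taskmaster and an averaging argument.

The idea of using a randomized algorithm as a stand-in for the off-line scheduler comes from Ben-David, Borodin, Karp, Tardos and Wigderson [4]. They bound the deterministic ratio by the product of the ratios against oblivious and against adaptive on-line adversaries. Both of those are values of games of unbounded length. Theorem 5.2 replaces the second by $\kappa$, which is determined by at most $n^2$ tasks and distributions.

The results say nothing when $w(\mathcal T)$ is smaller than the factor lost, and they do not recover exact values such as $2n-1$. The algorithm of Section 5 is not claimed to run in polynomial time.

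Symmetry of $d$ is used throughout. For an asymmetric $d$, let $\psi$ be the cycle offset ratio of [5], the largest ratio between the lengths of a cycle in its two directions. Replacing $d(x,y)$ by $d(x,y)+d(y,x)$ multiplies the cost of every schedule by a factor between 1 and $1+\psi$, up to an additive constant. The bound $O(k\log^4n)$ of Theorem 1.1 therefore carries over with an extra factor $(1+\psi)^2$. We do not know whether this factor is necessary. Nor do we know whether, for metrics, taskmasters of polynomial size can always come within a constant factor of $w(\mathcal T)$.

## REFERENCES

1. BANSAL, N., GUPTA, A., KRISHNASWAMY, R., PRUHS, K., SCHEWIOR, K., AND STEIN, C. A 2-competitive algorithm for online convex optimization with switching costs. In *Proceedings of APPROX/RANDOM*, 2015.
2. BARTAL, Y. Advances in metric Ramsey theory and its applications. arXiv:2104.03484, 2021.
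3. BARTAL, Y., AND MENDEL, M. Multiembedding of metric spaces. *SIAM J. Comput. 34* (2004), 248–259.
4. BEN-DAVID, S., BORODIN, A., KARP, R., TARDOS, G., AND WIGDERSON, A. On the power of randomization in on-line algorithms. *Algorithmica 11* (1994), 2–14.
5. BORODIN, A., LINIAL, N., AND SAKS, M. E. An optimal on-line algorithm for metrical task system. *J. ACM 39* (1992), 745–763.
6. BUBECK, S., COHEN, M. B., LEE, J. R., AND LEE, Y. T. Metrical task systems on trees via mirror descent and unfair gluing. *SIAM J. Comput. 50* (2021), 909–923.
7. BUBECK, S., AND RABANI, Y. Parametrized metrical task systems. In *Proceedings of APPROX/RANDOM*, 2020. arXiv:1904.03874.
8. BURLEY, W. R., AND IRANI, S. On algorithm design for metrical task systems. *Algorithmica 18* (1997), 461–485.
9. FILTSER, A., AND LE, H. Clan embeddings into trees, and low treewidth graphs. In *Proceedings of the 53rd Annual ACM Symposium on Theory of Computing*, 2021.
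10. GAN, J., SUN, X., AND UMBOH, S. W. Improved algorithms and lower bounds for parametrized metrical service systems. arXiv:2607.07098, 2026.
11. MANASSE, M., MCGEOCH, L., AND SLEATOR, D. Competitive algorithms for server problems. *J. Algorithms 11* (1990), 208–230.
12. SLEATOR, D. D., AND TARJAN, R. E. A data structure for dynamic trees. *J. Comput. Syst. Sci. 26* (1983), 362–391.
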